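\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lie}{\mathcal{L}}

\title{\LARGE \bf A Backward Euler Proof of Set Invariance for Exponential Matrix Control Barrier Functions in Sampled-Data Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Usevitch's invariance theorem for exponential Matrix Control Barrier Functions under zero-order hold, with the original Lipschitz and boundedness assumptions and the original margin. One integration turns the sampled constraint into a backward Euler inequality, from which safety is immediate. No eigenvalue estimate, comparison argument, or continuous-time invariance theorem is needed. The same computation covers adversarial agents whose feedback law is known. Finally, the paper proves the high-relative-degree version with its margin as originally stated, replacing an error estimate that does not follow from the standing assumptions.
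\end{abstract}

\section{Introduction}

Control Barrier Functions (CBFs) certify that a system stays in a safe set by restricting its inputs. The Matrix CBFs (MCBFs) of Ong et al.\ \cite{ong} do this for sets $\{x : H(x)\succeq 0\}$, where $H$ takes values in the symmetric matrices. In the exponential case the restriction is the barrier inequality $\dot H + cH \succeq 0$ with a gain $c>0$. A digital controller can impose it only at sampling times, and must therefore add a margin. For scalar CBFs such margins were developed in \cite{cortez,breeden}, and in \cite{up} for teams containing adversaries. Usevitch \cite{usevitch} proved that an explicit Lipschitz margin suffices for MCBFs, and stated extensions to adversarial agents and to high relative degree.

The proof in \cite{usevitch}, the only one we know for the sampled matrix theorem, follows the scalar pattern of \cite[Thm.~1]{breeden}. First, it bounds the variation of $\dot H+cH$ over a sampling interval. Second, it uses Weyl's inequality to recover the barrier inequality between samples. Finally, it invokes the continuous-time invariance result \cite[Prop.~1]{ong}, which is proved by a contradiction argument on quadratic forms. Later continuous-time results for MCBFs also rest on comparison arguments \cite{gessow1,gessow2}. The closest precedent for avoiding this route is due to Breeden, Garg, and Panagou \cite[Thm.~3]{breeden}, who expand a scalar barrier forward from the last sample. Their margin is smaller, but after a time $\tau$ their expansion carries the coefficient $1-c\tau$. It therefore requires $c\Delta\le 1$, where $\Delta$ is the sampling period. The theorem of \cite{usevitch} has no such restriction.

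Our observation is that the margin pays for the variations of $\dot H$ and of $cH$ separately, so these two terms may be evaluated at \emph{different times}. We freeze $cH$ at the time $t=t_k+\tau$ at which safety is to be checked, and integrate from the last sampling time $t_k$. The result is
\[
(1+c\tau)\,H(x(t)) \succeq H(x(t_k)),
\]
which gives safety for every gain and period. This mirrors the classical fact that the backward Euler method preserves positivity without a step size restriction \cite{bolley}.

Under the Lipschitz and boundedness assumptions of \cite{usevitch}, the contributions are the following:
\begin{itemize}
\item We prove the main invariance theorem \cite[Thm.~1]{usevitch} with one estimate and one integration, never establishing the barrier inequality between samples.
\item We obtain the adversarial theorem \cite[Thm.~2]{usevitch}, in which the adversaries follow a known law, as a special case. No second error lemma is needed.
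\item We prove the high-order theorem \cite[Thm.~3]{usevitch} for continuously differentiable auxiliary functions. Its stated margin contains the Lipschitz constant of $H$ where the original argument needs that of the last auxiliary function. With the latter constant, our short proof carries over. With the stated constant, we give a longer argument that uses the theorem's feasibility hypothesis.
\end{itemize}

\section{Notation and Problem Formulation}

We write $\mathbb{S}^p$ for the real symmetric $p\times p$ matrices and $\succeq$ for the Loewner order. Vectors carry the Euclidean norm, matrices the spectral norm, and linear maps $\R^m\to\mathbb{S}^p$ the induced norm. For $A\in\mathbb{S}^p$, the bound $\|A\|\le\varepsilon$ means $-\varepsilon I\preceq A\preceq \varepsilon I$. Integration preserves the Loewner order.

\subsection{Problem Formulation}

Agent $i\in\{1,\dots,N\}$ obeys $\dot x^i=f^i(x^i)+g^i(x^i)u^i$, where $f^i,g^i$ are locally Lipschitz and $u^i$ lies in a nonempty compact set $\U^i$. Stacking the agents gives
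\begin{equation}\label{eq:dyn}
\dot x=F(x)+G(x)u,\qquad x\in\R^n,\quad u\in\U\subset\R^m,
\end{equation}
with $\U=\prod_i\U^i$. Put $b_u=\max_{u\in\U}\|u\|$. The state is measured at the times $t_k=t_0+k\Delta$, where $\Delta>0$, and we write $x_k=x(t_k)$. Under a zero-order hold (ZOH), a feedback law $\kappa$ applies $u_k=\kappa(x_k)$ throughout $[t_k,t_{k+1})$. For any measurable input with values in $\U$, Carath\'eodory solutions of \eqref{eq:dyn} exist locally and are unique.

A continuously differentiable function $H:\R^n\to\mathbb{S}^p$ defines the closed safe set
\[
S=\{x\in\R^n : H(x)\succeq 0\}.
\]

\begin{define}
A set is \emph{forward invariant} if every closed-loop solution that starts in it at time $t_0$ exists and remains in it for all $t\ge t_0$.
\end{define}

\begin{problem}
Show directly that the constraints of \cite{usevitch}, imposed at the sampled states alone, yield forward invariance.
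\end{problem}

\subsection{Preliminaries on Matrix Control Barrier Functions}

Lie derivatives of matrix-valued functions are taken entry by entry. With $G_j$ the $j$th column of $G$, set $\Lie_GH(x)u=\sum_{j}\Lie_{G_j}H(x)[u]_j$ and
\[
\dot H(x,u)=\Lie_FH(x)+\Lie_GH(x)u .
\]
The only tool needed for the main theorem is the fundamental theorem of calculus along solutions of \eqref{eq:dyn}:
\begin{equation}\label{eq:ftc}
H(x(t))-H(x_k)=\int_{t_k}^t\dot H(x(s),u(s))\,ds .
\end{equation}

\section{Main Results}

Subsection~\ref{sec:coop} contains the complete proof of the main theorem. Subsection~\ref{sec:adv} specializes it to adversarial agents, and Subsection~\ref{sec:high} treats high relative degree.

\subsection{Set Invariance Under Zero-Order Hold}
\label{sec:coop}

Fix a domain $D$ containing $S$. We use only that $S\subset\operatorname{int}D$; Remark~\ref{rem:domain} treats arbitrary supersets of $S$. The standing assumptions are those of \cite{usevitch}.

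\begin{assume}\label{as:lip}
On $D$, the maps $H$, $\Lie_FH$, $\Lie_GH$ have Lipschitz constants $L_H$, $L_{FH}$, $L_{GH}$.
\end{assume}

\begin{assume}\label{as:bd}
On $D$, we have $\|F\|\le b_F$ and $\|G\|\le b_G$ for some constants $b_F,b_G>0$.
\end{assume}

Thus solutions move in $D$ with speed at most $M=b_F+b_Gb_u$. For each $u\in\U$, the map $\dot H(\cdot,u)$ is Lipschitz on $D$ with constant $L=L_{FH}+L_{GH}b_u$. For a gain $c>0$, the margin and the admissible inputs of \cite{usevitch} are
\begin{align*}
\delta&=(L+cL_H)M\Delta,\\
K(x)&=\{u\in\U:\dot H(x,u)+cH(x)\succeq\delta I\}.
\end{align*}

\begin{define}[\cite{usevitch}]
$H$ is a \emph{ZOH Exponential MCBF} (ZE-MCBF) with gain $c$ if $K(x)\ne\emptyset$ for every $x\in D$.
\end{define}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:bd} hold, and let $H$ be a ZE-MCBF. Then $S$ is forward invariant under every ZOH law with $\kappa(x_k)\in K(x_k)$ for all $k$. More generally, this holds under every measurable input with $u(s)\in K(x_k)$ for all $k$ and all $s\in[t_k,t_{k+1})$.
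\end{theorem}

\begin{proof}
By induction on $k$, suppose $x_k\in S$. Take any $t=t_k+\tau\in[t_k,t_{k+1}]$ such that the solution exists and lies in $D$ on $[t_k,t]$. For $s\in[t_k,t)$, both $x(s)$ and $x(t)$ are within $M\tau$ of $x_k$, so
\begin{align*}
&\dot H(x(s),u(s))+cH(x(t))\\
&\qquad\succeq \dot H(x_k,u(s))+cH(x_k)-(L+cL_H)M\tau I\\
&\qquad\succeq (1-\tau/\Delta)\,\delta I .
\end{align*}
Integrate over $s$, keeping $t$ fixed. By \eqref{eq:ftc},
\begin{equation}\label{eq:euler}
(1+c\tau)H(x(t))\succeq H(x_k)+\tau(1-\tau/\Delta)\,\delta I\succeq 0 .
\end{equation}
Hence $x(t)\in S$.

Let $T$ be the supremum of such $t$. The speed is bounded and $S$ is closed, so the solution extends to $T$ with $x(T)\in S\subset\operatorname{int}D$. If $T<t_{k+1}$, it would continue in $D$ beyond $T$. Therefore $T=t_{k+1}$, which completes the induction.
\end{proof}

\begin{remark}
Inequality \eqref{eq:euler} gives $H(x(t))\succeq(1+c\tau)^{-1}H(x_k)$. Passing through the barrier inequality $\dot H+cH\succeq0$ gives only the smaller factor $e^{-c\tau}$.
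\end{remark}

\subsection{Robustness to Adversarial Agents}
\label{sec:adv}

Split the agents into a normal set $\N$ and an adversarial set $\A$, and write $u=(u^\N,u^\A)\in\U^\N\times\U^\A$. In \cite{usevitch}, agent $j\in\A$ holds an input $u^j_{\min}(x_k)$ that minimizes $\Lie_{g^j}H(x_k)u^j$ over $\U^j$. For $p>1$, a least element in the Loewner order need not exist. To cover every interpretation of this minimum, we let $u^j_{\min}:\R^n\to\U^j$ be \emph{any} map known to the normal agents. Stack these maps into $u^\A_{\min}$ and put
\[
K^\N(x)=\{u^\N\in\U^\N:(u^\N,u^\A_{\min}(x))\in K(x)\}.
\]

\begin{define}[\cite{usevitch}]
$H$ is an \emph{Adversarially Robust ZE-MCBF} (ARZE-MCBF) with gain $c$ if $K^\N(x)\ne\emptyset$ for every $x\in D$.
\end{define}

\begin{theorem}\label{thm:adv}
Let Assumptions~\ref{as:lip} and~\ref{as:bd} hold, and let $H$ be an ARZE-MCBF. Suppose that on each sampling interval the normal agents hold an input in $K^\N(x_k)$ and the adversaries hold $u^\A_{\min}(x_k)$. Then $S$ is forward invariant. If, in addition,
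\begin{equation}\label{eq:least}
\Lie_{g^j}H(x)u^j_{\min}(x)\preceq\Lie_{g^j}H(x)u^j
\end{equation}
for all $x\in S$, $j\in\A$, and $u^j\in\U^j$, then the conclusion holds for every measurable adversarial input with values in $\U^\A$.
\end{theorem}

\begin{proof}
The combined input lies in $K(x_k)$ by the definition of $K^\N$. Under \eqref{eq:least}, changing the adversarial input can only increase $\dot H(x_k,u)$, so the combined input stays in $K(x_k)$. Theorem~\ref{thm:main} applies in both cases.
\end{proof}

\subsection{High Relative Degree}
\label{sec:high}

Relative degree one is covered by Theorem~\ref{thm:adv}, so let $r\ge2$. Given gains $c_1,\dots,c_r>0$, set
\[
\Psi_0=H,\quad \Psi_q=\Lie_F\Psi_{q-1}+c_q\Psi_{q-1}\quad(1\le q\le r-1),
\]
and abbreviate $\Phi=\Psi_{r-1}$. The set to be kept invariant is
\[
S_Q=\{x:\Psi_q(x)\succeq0\text{ for }0\le q\le r-1\}\subseteq S .
\]

\begin{assume}\label{as:high}
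The functions $\Psi_0,\dots,\Psi_{r-1}$ are continuously differentiable, and $\Lie_G\Psi_q\equiv0$ for $q\le r-2$. On $D$, the maps $\Lie_F\Phi$, $\Lie_G\Phi$ have Lipschitz constants $\widehat L_{FH}$, $\widehat L_{GH}$.
\end{assume}

The first sentence spells out that the recursion is well defined and that the input first appears in $\dot\Phi(x,u)=\Lie_F\Phi(x)+\Lie_G\Phi(x)u$. The second is Assumption~3 of \cite{usevitch}. Put $\widehat L=\widehat L_{FH}+\widehat L_{GH}b_u$ and $\ell=\widehat LM$. The margin in \cite{usevitch} is
\[
\delta_r=(\widehat L+c_rL_H)M\Delta\ \ge\ \ell\Delta .
\]
Let $K_r^\N(x)$ consist of those $u^\N\in\U^\N$ for which $u=(u^\N,u^\A_{\min}(x))$ satisfies
\begin{equation}\label{eq:hocond}
\dot\Phi(x,u)+c_r\Phi(x)\succeq\delta_rI .
\end{equation}

\begin{define}[\cite{usevitch}]
$H$ is a \emph{High-Order ARZE-MCBF} with gains $c_1,\dots,c_r$ if $K^\N_r(x)\neq\emptyset$ for every $x\in D$.
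\end{define}

As is usual for high-order barriers \cite{xiao,gessow1}, only $\Phi$ needs attention. Indeed, along any solution and for $1\le q\le r-1$,
\[
\frac{d}{ds}\big[e^{c_qs}\Psi_{q-1}(x(s))\big]=e^{c_qs}\Psi_q(x(s)).
\]
Integrating for $q=r-1,\dots,1$ in turn proves the following:
\begin{itemize}
\item[$(\ast)$] A solution starting in $S_Q$ remains in $S_Q$ for as long as $\Phi\succeq0$ along it.
\end{itemize}

If $L_H$ in $\delta_r$ is replaced by a Lipschitz constant of $\Phi$ on $D$, nothing more is needed. The derivation of \eqref{eq:euler} then applies to $\Phi$, and $(\ast)$ and the last paragraph of that proof give invariance of $S_Q$.

The margin as stated needs another argument. The proof in \cite{usevitch} asserts that $\dot\Phi+c_r\Phi$ varies by at most $\delta_r$ over a sampling interval, and this does not follow from Assumptions~\ref{as:lip}--\ref{as:high}. For example, on $D=\R^2$ take
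\[
\dot\xi=\sin\theta,\qquad\dot\theta=u\in[-1,1],\qquad H=\xi,
\]
with $c_1=c_2=5$. Then $\Phi=\sin\theta+5\xi$, $M=2$, $\widehat L=6$, $L_H=1$, and $\delta_2=22\Delta$. For $\theta=\pi/2$ and $u=0$, the variation is $25\Delta$.

The theorem is nevertheless true with the stated margin. Motion along the input directions never leaves $S$, and so feasibility throughout $S$ limits how harmful any input can be.

\begin{lemma}\label{lem:all}
Let Assumptions~\ref{as:lip}--\ref{as:high} hold with $r\ge2$, and let $H$ be a High-Order ARZE-MCBF. Then for every $x\in S$ and every $u\in\U$,
\[
\dot\Phi(x,u)+c_r\Phi(x)\succeq(\delta_r-2\ell/c_r)I .
\]
\end{lemma}

\begin{proof}
Fix $x$, $u$, a unit vector $v\in\R^p$, and $\eta>0$. Put
\[
\varphi=v^\top\Phi v,\qquad w=G^\top\nabla\varphi,\qquad \beta=v^\top\dot\Phi(x,u)v .
\]
At each $y\in S$, some $u'\in\U$ satisfies \eqref{eq:hocond}. Since $v^\top\dot\Phi(y,u')v=v^\top\dot\Phi(y,u)v+w(y)^\top(u'-u)$, we get
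\begin{equation}\label{eq:feas}
\delta_r\le\beta+\widehat L\|y-x\|+2b_u\|w(y)\|+c_r\varphi(y).
\end{equation}
By Peano's existence theorem for continuous vector fields, there is a maximal solution $y(\sigma)$ of
\[
y'=-2b_u\frac{G(y)w(y)}{\|w(y)\|+\eta},\qquad y(0)=x .
\]
Because $\Lie_GH\equiv0$, the matrix $H$ is constant along it. So $y$ stays in $S$, has speed at most $2M$, and exists for all $\sigma\ge0$. The function $\psi=\varphi\circ y$ satisfies
\[
-\psi'=\frac{2b_u\|w(y)\|^2}{\|w(y)\|+\eta}\ge 2b_u\big(\|w(y)\|-\eta\big),
\]
and \eqref{eq:feas} yields
\[
\delta_r\le\beta+2\ell\sigma+2b_u\eta+c_r\psi(\sigma)-\psi'(\sigma).
\]
By Assumption~\ref{as:high}, $w$ is Lipschitz on $S$. Hence $\psi'$ grows at most linearly, and $e^{-c_r\sigma}\psi(\sigma)\to0$. Multiplying the last inequality by $c_re^{-c_r\sigma}$ and integrating over $[0,\infty)$ gives
\[
\delta_r\le\beta+2\ell/c_r+2b_u\eta+c_r\varphi(x).
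\]
Let $\eta\to0$. Since $v$ was arbitrary, the lemma follows.
\end{proof}

We can now take a forward Euler step of length at most $1/c_r$, as in \cite[Thm.~3]{breeden}, and cover the remaining time with a backward step.

\begin{theorem}\label{thm:high}
Let Assumptions~\ref{as:lip}--\ref{as:high} hold with $r\ge2$, and let $H$ be a High-Order ARZE-MCBF. Suppose that on each sampling interval the normal agents hold an input in $K_r^\N(x_k)$ and the adversaries hold $u^\A_{\min}(x_k)$. Then $S_Q$ is forward invariant.
\end{theorem}

\begin{proof}
Assume first that $\delta_r>0$, and by induction that $x_k\in S_Q$. Write $\Phi(s)$ and $\dot\Phi(s)$ for $\Phi(x(s))$ and $\dot\Phi(x(s),u_k)$. Let $t=t_k+\tau$ be the largest time in $[t_k,t_{k+1}]$ such that the solution exists and lies in $S_Q$ on $[t_k,t]$. There is a largest one because $S_Q$ is closed and the speed is bounded on it. Suppose $\tau<\Delta$. By $(\ast)$, we reach a contradiction once we show that $\Phi\succeq0$ for a short time after $t$.

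If $\tau=0$, then \eqref{eq:hocond} gives, for all small $\varepsilon>0$,
\[
\Phi(t+\varepsilon)\succeq(1-c_r\varepsilon)\Phi(t)+\varepsilon\big(\delta_r-o(1)\big)I\succeq0 .
\]

If $\tau>0$, put $a=\min\{\tau,1/c_r\}$ and $b=\tau-a$, so that $b/c_r=ab$. The function $\dot\Phi(s)$ is $\ell$-Lipschitz on $[t_k,t]$. Compare it with $\dot\Phi(t_k)$ on $[t_k,t_k+a]$ and with $\dot\Phi(t)$ on $[t_k+a,t]$, and integrate:
\[
\Phi(t)-\Phi(t_k)\succeq a\dot\Phi(t_k)+b\dot\Phi(t)-\ell(a^2+b^2)I .
\]
Bound $\dot\Phi(t_k)$ by \eqref{eq:hocond} and $\dot\Phi(t)$ by Lemma~\ref{lem:all}. Since $a^2+2ab+b^2=\tau^2$, we obtain
\begin{equation}\label{eq:mixed}
(1+c_rb)\Phi(t)\succeq(1-c_ra)\Phi(t_k)+\tau(\delta_r-\ell\tau)I .
\end{equation}
Here $c_ra\le1$ and $\delta_r-\ell\tau\ge\delta_r(1-\tau/\Delta)>0$. Thus $\Phi(t)\succ0$, and this persists briefly by continuity. Both cases are contradictory, so $\tau=\Delta$ and the induction is complete.

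If $\delta_r=0$, then $L_H=0$ and $H$ is constant on $D$. Unless $S$ is empty, $D\subseteq S\subseteq\operatorname{int}D$, so $S$ is open and closed and equals $\R^n$. Each $\Psi_q$ is then a positive multiple of $H$, whence $S_Q=\R^n$. Solutions exist for all time by the speed bound.
\end{proof}

\begin{remark}\label{rem:domain}
For held inputs and a positive margin, all three theorems remain true for an arbitrary set $D\supseteq S$, such as a compact $D=S$. Indeed, Lemma~\ref{lem:all} and the case $\delta_r>0$ above use the Lipschitz and norm bounds only on $S$. For relative degree one, run the same argument with $\Phi=H$ and $S_Q=S$, using \eqref{eq:euler} in place of \eqref{eq:mixed}. With zero margin, the condition $S\subset\operatorname{int}D$ cannot simply be dropped. For $\dot x=u\in[-1,1]$, $H=-x^2$, and $D=S=\{0\}$, one may take $\delta=0$, and then $K(0)$ contains the unsafe input $u=1$.
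\end{remark}

\section{Conclusion}

Under the Lipschitz and boundedness assumptions of \cite{usevitch}, evaluating the two terms of the barrier constraint at different times reduces sampled-data invariance for exponential MCBFs to one integration. The argument covers cooperative agents and adversaries with a known law at once. A variant, combined with a consequence of feasibility, proves the high-order theorem with its stated margin. Whether a similar argument applies to nonlinear matrix decay terms is left open.

\begin{thebibliography}{9}

\bibitem{ong}
P.~Ong, Y.~Xu, R.~M. Bena, F.~Jabbari, and A.~D. Ames, ``Matrix control barrier functions,'' arXiv:2508.11795, 2025.

\bibitem{cortez}
W.~Shaw Cortez, D.~Oetomo, C.~Manzie, and P.~Choong, ``Control barrier functions for mechanical systems: Theory and application to robotic grasping,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~29, no.~2, pp.~530--545, 2021.

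\bibitem{breeden}
J.~Breeden, K.~Garg, and D.~Panagou, ``Control barrier functions in sampled-data systems,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~367--372, 2021. arXiv:2103.03677.

\bibitem{up}
J.~Usevitch and D.~Panagou, ``Adversarial resilience for sampled-data systems under high-relative-degree safety constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp.~1537--1552, 2022.

\bibitem{usevitch}
J.~Usevitch, ``Adversarial robustness for matrix control barrier functions in sampled-data systems,'' arXiv:2603.18307, 2026.

\bibitem{gessow1}
S.~G. Gessow, P.~Ong, A.~D. Ames, and B.~T. Lopez, ``High-order matrix control barrier functions: Well-posedness and feasibility via matrix relative degree,'' arXiv:2604.03450, 2026.

\bibitem{gessow2}
S.~G. Gessow, A.~Wu, A.~D. Ames, and B.~T. Lopez, ``Optimal decay matrix control barrier functions: Soundness and completeness for matrix safety constraints,'' arXiv:2610.18675, 2026.

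\bibitem{bolley}
C.~Bolley and M.~Crouzeix, ``Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques,'' \emph{RAIRO Anal. Num\'er.}, vol.~12, no.~3, pp.~237--245, 1978.

\bibitem{xiao}
W.~Xiao and C.~Belta, ``High-order control barrier functions,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~7, pp.~3655--3662, 2021.

\end{thebibliography}

\end{document}
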